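# Label Smoothing Teaches Transitivity: Minimum Cuts in Autoregressive Path Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

The ALPINE analysis of Wang et al. concludes that next-token training stores the reachability observed in the data and does not extend it by transitivity. That analysis rests on counts that are exactly zero. We ask what the same simplified Transformer learns when its labels are slightly smoothed. On every rooted forest, training on paths of at most two edges then yields a planner for all valid pairs. At every distance of two or more, the correct next node receives exactly the probability that a smoothed label gives it. Gradient descent approximates this planner in polynomial time. Without smoothing, there are trees on which the correct step never receives asymptotically more probability than a random guess, at any training time. For general DAGs and a large vocabulary, we identify the limit of vanishing smoothing: the model completes the observed adjacency and reachability matrices by solving one minimum-cut problem per node. This rule gives complete planning on oriented forests and on reweighted butterfly networks, and it can fail on a graph with a single undirected cycle.

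## 1 Introduction

Language models are often asked to produce plans longer than any they have seen. To succeed, they must join pieces that appeared separately in training. ALPINE [1] studies this ability through path-finding in a fixed graph. Its simplified Transformer scores a next node by adding two weights, one for the current node and one for the target. If node $k$ never occurs as a next node on the way to a training target $t$, the weight linking $t$ to $k$ decreases throughout training [1, Theorem 3]. This happens whether or not $k$ can reach $t$.

Later work treats this as an obstacle and supplies further structure, such as process rewards [2], multi-token targets [3], error detection with restarts [4], or identity examples [5] (see Appendix A). However, the weight decreases forever only because a count is exactly zero. Label smoothing [6] and random label errors both remove that zero, and neither says anything about the graph. This suggests a question:

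> *What does a next-token planner learn about unobserved reachability when its labels are slightly noisy?*

One might expect a blurred copy of the observed reachability matrix. We show that the model can instead learn reachability at unbounded distance.

**Our Contributions**: We keep the simplified architecture of [1] unchanged. First, Theorem 2 solves the smoothed training problem in closed form on rooted forests with $n$ nodes. Fewer than $2n$ paths, each with at most two edges, teach the model to plan between all valid pairs. Second, Theorem 3 shows that gradient descent finds this solution in polynomial time, while Theorem 4 shows that no stopping time can replace smoothing. Third, Theorem 5 describes the effect of vanishing smoothing on arbitrary DAGs through minimum cuts. Finally, Theorem 6 applies this description beyond rooted forests and exhibits its limits. To our knowledge, these are the first published guarantees that supervised next-token training of this architecture turns paths of bounded length into correct plans of unbounded length.

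## 2 Preliminaries

### 2.1 Simplified Transformer and Loss Function

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a DAG with $n$ nodes. The vocabulary has $M\ge n+1$ tokens, including the nodes and the end-of-line token $\bot$. Following [1], the model has two trainable matrices $W=(W^M,W^V)$. Write $x_i=W^M_{(i,:)}$ and $y_t=W^V_{(t,:)}$. At current node $i$ with target $t$, the model predicts

$$P(\cdot\mid i,t)=\mathbf{softmax}(z(i,t)),\qquad z(i,t)=x_i+y_t .$$

As in the analysis of [1], only next-node predictions enter the loss. Generation stops when the target is reached.

Let $N_{i,t,k}$ count the training positions with current node $i$, target $t$ and next node $k$. Put $N_{i,t}=\sum_kN_{i,t,k}$ and $\Lambda=\sum_{i,t}N_{i,t}$. For a smoothing level $\varepsilon\in[0,1)$, set $\kappa=1-\varepsilon$ and $\theta=\varepsilon/M$. The loss is

$$\ell_\varepsilon(W)=-\sum_{i,t,k}\big(\kappa N_{i,t,k}+\theta N_{i,t}\big)\log P(k\mid i,t).$$

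Thus $\ell_0$ is the loss of [1]. All norms of weights are Frobenius norms.

### 2.2 Path-Planning Datasets

A pair $(i,t)$ with $i\ne t$ is *valid* if $i$ can reach $t$. The dataset $\mathcal D_L$ contains each path with between $1$ and $L$ edges once. The observed matrices are

$$A^{\rm obs}_{(i,k)}=\mathbb I\Big[\sum_tN_{i,t,k}>0\Big],\qquad R^{\rm obs}_{(t,k)}=\mathbb I\Big[\sum_iN_{i,t,k}>0\Big].$$

The entry $R^{\rm true}_{(t,k)}$ indicates that $k$ can reach $t$.

A pair is *seen* if $N_{i,t}>0$, and $\Omega$ denotes the set of seen pairs. We regard $\Omega$ as the edge set of a bipartite *pair graph*, with current nodes on one side and targets on the other. A pair is *linked* if its two ends lie in the same component of this graph.

A function $f(i,t)$ is *additive* if it is a function of $i$ plus a function of $t$. Its value at a linked pair is an alternating sum of its values at seen pairs. In particular, along a path $a_0\to\dots\to a_d$ with $d\ge2$,

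$$f(a_0,a_d)=\sum_{j=0}^{d-2}f(a_j,a_{j+2})-\sum_{j=1}^{d-2}f(a_j,a_{j+1}).\tag{1}$$

If the data contain $\mathcal D_2$, the pairs on the right are seen, and every valid pair is linked.

**Fact 1.** *For $\varepsilon>0$, the loss $\ell_\varepsilon$ has a minimizer, and all minimizers make the same predictions on linked pairs.*

Indeed, the seen logit vectors, taken modulo constants, range over a linear space. The loss is strictly convex and coercive on that space, because every token has a positive coefficient at every seen pair.

## 3 Minimizers and Learning Dynamics on Forests

### 3.1 The Minimizer

A *rooted forest* is a DAG in which every node has at most one parent. Under $\mathcal D_2$, row $t$ of $R^{\rm obs}$ records at most $t$ and its parent. For a pair at distance three or more, the observed matrices therefore support no next node. These are the pairs of degree two or more in the terminology of [1].

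**Theorem 2.** *Let $\mathcal G$ be a rooted forest, let the data be $\mathcal D_2$, and let $\varepsilon\in(0,1)$. Let $(i,t)$ be a valid pair with correct next node $k$. Every minimizer of $\ell_\varepsilon$ satisfies*

$$P(k\mid i,t)=1-\varepsilon+\varepsilon/M\quad\text{if }k\neq t,\qquad P(k\mid i,t)\ge1-3\varepsilon/2\quad\text{if }k=t.$$

*Moreover, $P(k'\mid i,t)\le\varepsilon P(k\mid i,t)$ for every token $k'\ne k$.*

Greedy decoding therefore solves every valid pair, at every smoothing level. Sampling produces a correct path of $d$ edges with probability at least $1-3\varepsilon d/2$.

*Proof Sketch.* For a path $g\to a\to t$, the pairs $(g,t)$ and $(a,t)$ are both seen, and their logits differ by $x_g-x_a$. Hard labels only ask wrong logits to be low. Smoothed labels give them a finite optimum, which fixes the whole vector $x_g-x_a$ up to a constant. Adding this vector moves probability $1-\varepsilon$ from the children of $a$ to $a$. Adding such vectors along a path moves the prediction backward from the target to the correct next node. Appendix B gives the calculation. ∎

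**Learning the true reachability matrix.** Let $k,k'$ be children of $i$. The proof shows that for every $t$ at least two steps below $i$,

$$W^V_{(t,k)}-W^V_{(t,k')}=\big(R^{\rm true}_{(t,k)}-R^{\rm true}_{(t,k')}\big)\log(1+\kappa/\theta)+c_{k,k'},$$

where $c_{k,k'}$ does not depend on $t$. The signal is stored in the value matrix, and it does not weaken with distance.

### 3.2 Learning Dynamics

We next consider gradient descent, $W_{\tau+1}=W_\tau-\eta\nabla\ell_\varepsilon(W_\tau)$, with $0<\eta\le1/\Lambda$. Write $P_\tau$ for its predictions. On a rooted forest, $\mathcal D_2$ has $\Lambda\le3n$.

**Theorem 3.** *In the setting of Theorem 2, let $\gamma\in(0,1)$ and let $W_0$ be arbitrary. On all valid pairs, every probability $P_\tau(k\mid i,t)$ is within a factor $e^{\pm\gamma}$ of its value at a minimizer once*

$$\tau\ge\frac{64n^2}{\eta\,\theta^4\gamma^2}\Big(\|W_0\|^2+5nM\log^2(1/\theta)\Big).$$

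The proof is in Appendix C. It also shows that randomly corrupted labels can replace smoothed ones, given polynomially many repetitions of the data. Clean labels behave differently.

**Theorem 4.** *Let $\mathcal G$ consist of a root $r$ and $b$ outgoing legs of three edges each. Take $M=n+1$, data $\mathcal D_2$, $\varepsilon=0$ and $W_0=0$. Let $t$ be a leaf and $k$ the first node of its leg. As $b\to\infty$, uniformly in $0<\eta\le 1/\Lambda$,*

$$\sup_{\tau\ge0}P_\tau(k\mid r,t)\le\frac{1+o(1)}b .$$

*For large $b$ and all sufficiently large $\tau$, the model prefers the non-edge $(r,t)$ to the edge $(r,k)$.*

*Proof Sketch.* Until the loss falls below $e^{-\sqrt b}$, the weights are too small to distinguish the correct leg from the others. After that, the normalized weights are close to an explicit, nearly maximum-margin solution, which jumps directly to the target. See Appendix D. ∎

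On this graph, the probability of the correct first step is at most about $1/b$ when $\varepsilon=0$. It converges to more than $1-\varepsilon$ for every $\varepsilon>0$.

## 4 General DAGs: Inside the Smoothed Transformer

### 4.1 Completing the Observed Matrices

Call a dataset *saturated* if it meets two conditions. First, every edge occurs as a one-edge training path. Second, $N_{i,t,k}>0$ whenever $(i,t)$ is seen and $A^{\rm obs}_{(i,k)}=R^{\rm obs}_{(t,k)}=1$. Every $\mathcal D_L$ is saturated, with any positive multiplicities. So is the experimental dataset of [1], once every path of every training pair has been sampled.

Call a node *active* if it has a parent. For active $k$, let $\Omega_k=\{(i,t):N_{i,t,k}>0\}$. A *completion* of $k$ is a pair of sets $X,Y\subseteq\mathcal V$ such that

$$(X\times Y)\cap\Omega=\Omega_k .$$

It represents a rule consistent with the data: go to $k$ when the current node is in $X$ and the target is in $Y$. The $k$-th columns of $A^{\rm obs}$ and $R^{\rm obs}$ form the smallest completion.

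A seen pair $(i,t)$ is *uncovered* if $i\notin X$ and $t\notin Y$. Define

$$\operatorname{cost}(X,Y)=\sum_{i\notin X,\ t\notin Y}N_{i,t}.$$

Among completions, minimizing the cost is the same as maximizing $\sum_{i\in X}\sum_tN_{i,t}+\sum_{t\in Y}\sum_iN_{i,t}$. This is a maximum-weight independent set problem in the bipartite graph $\Omega\setminus\Omega_k$, with some vertices forced. It is therefore a minimum-cut problem.

**Theorem 5.** *Fix a DAG, a saturated dataset and $M>6n\Lambda$. For each $\varepsilon\in(0,1/2]$ there are matrices $\hat A,\hat R$ with the following properties. For each active $k$, the pair of columns $(\hat A_{(:,k)},\hat R_{(:,k)})$ is a convex combination of indicator vectors of minimum-cost completions of $k$. For every minimizer of $\ell_\varepsilon$ and every linked pair $(i,t)$,*

$$\log\frac{P(k\mid i,t)}{P(\bot\mid i,t)}=\big(\hat A_{(i,k)}+\hat R_{(t,k)}-1\big)\log\frac1\varepsilon+O(1).$$

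*The error bound does not depend on $\varepsilon$. On linked pairs, all inactive tokens have the same probability as $\bot$.*

*Proof Sketch.* To leading order, the model must keep wrong logits at least $\log(1/\varepsilon)$ below correct ones, and smoothing charges it for any larger gap. The many inactive tokens fix a common baseline, so the problem separates over columns. Each column solves a linear program whose level sets are completions. See Appendix E. ∎

**Predicting the next node.** Suppose the minimum-cost completions are unique. The model then chooses a node with $\hat A_{(i,k)}=\hat R_{(t,k)}=1$ with probability $1-O(\varepsilon)$, whenever one exists. This is the selection rule of Algorithm 1 in [1], applied to the heaviest completion of the observed matrices instead of the smallest.

### 4.2 When the Completion Is Correct

An *oriented forest* is a DAG whose underlying undirected graph has no cycle. Its nodes may have many parents.

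We also consider a larger class. Let $h:\mathcal V\to\{0,1,\dots\}$ increase strictly along edges, and let $\mathcal G_{>p}$ be the subgraph induced by $\{v:h(v)>h(p)\}$. Call $(\mathcal G,h)$ *fork-separated* if the children of each node $p$ lie in distinct weakly connected components of $\mathcal G_{>p}$. Butterfly networks are an example with many undirected cycles: the two children of a node differ in a bit that no later edge changes.

**Theorem 6.** *Let $M>6n\Lambda$, and consider minimizers of $\ell_\varepsilon$ as $\varepsilon\to0$. The correct next node has probability $1-O(\varepsilon)$ at every valid pair in each of the following cases:*

*(a) $\mathcal G$ is an oriented forest, and the data are $\mathcal D_L$, $L\ge2$, with any positive multiplicities.*

*(b) $(\mathcal G,h)$ is fork-separated, and the data are $\mathcal D_2$, with each path from a source $s$ repeated $(2n^2)^{h(s)}$ times.*

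*In contrast:*

*(c) For every $L\ge2$ there is a DAG with $L+4$ nodes and one undirected cycle on which $\mathcal D_L$ fails for all positive multiplicities. At some valid pair, the model enters a dead end with probability bounded away from zero.*

The proof is in Appendix F. In (c), two targets are seen from the same nearby nodes, and the model transfers a route from one to the other.

## 5 Discussion and Future Work

The limitation identified in [1] is not stable under small changes to the labels. On rooted forests, any amount of smoothing removes it. On general DAGs with a large vocabulary, smoothing replaces it with a different inductive bias, which minimum cuts describe.

**Practical Implications**: The smoothing level should be reported and controlled in experiments on transitive planning. Sampling frequencies also matter, because they are the capacities of the cuts. Theorem 6(b) uses them to place the cuts correctly.

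**Scope of the Results**: All results concern the simplified Transformer, and we report no experiments. The polynomial in Theorem 3 is large. Theorem 4 does not exclude success by greedy decoding with early stopping. Theorems 5 and 6 need a large vocabulary, and their constants depend on the dataset and on $M$. The multiplicities in Theorem 6(b) grow exponentially with depth.

**Future Directions**: Three questions remain open. (a) Does the effect survive learned attention and low-dimensional embeddings? (b) What replaces the separate minimum cuts when $M=n+1$? (c) Which DAGs can be taught by some weighting of their short paths?

## A Related Works

### A.1 Transitivity in Language-Model Planning

Wang et al. [2] characterize supervised optima for unrestricted functions of the current node and target, which leaves unseen pairs undetermined. They recover true reachability by Q-learning with process rewards and persistent exploration. Zhong et al. [3] analyze gradient signs under multi-token prediction, where each added prediction step extends reachability by one hop. Feng et al. [4] use an abort token and external restarts. Lin et al. [5] prove two-hop generalization from identity examples in a factorized model. Our guarantees cover any number of hops and use none of these additions, but they apply to restricted graph classes.

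The graph in Theorem 4 is the path-star of [7]. Noroozizadeh et al. [8] find empirically that deep models can solve its in-weights version, and attribute this to embedding geometry. The model studied here has fixed one-hot embeddings, so its mechanism is different.

### A.2 Label Smoothing and Additive Models

The closest work on the loss is Beck et al. [9]. They show that logit regularization, including smoothing, abruptly replaces the maximum-margin bias [13] by clustering around finite logits. For Gaussian data they obtain Fisher's discriminant. That change of bias underlies our results. The forest solution, the separation at all training times and the minimum-cut description are the contributions of this paper.

Extrapolation of additive models along a connected bipartite support is known [10, 11], and additive models can perform transitive inference on a total order [12]. Here the smoothed labels need not be realizable by an additive model, and Theorem 6(c) shows that connectivity alone does not give correct plans.

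Appendix D adapts the margin arguments of [14, 15]. Appendix E uses the decomposition into a finite and a diverging part from [14, 16], together with the classical threshold rounding of cut programs.

## B Proof of Theorem 2

By Fact 1 and convexity, it suffices to construct one stationary point and compute its predictions. Let $q_k=\kappa\mathbf e_k+\theta\mathbf 1$ be the smoothed label of $k$, and let $C(a)$ be the set of children of $a$.

Consider a target $t$ with parent $a$. If $a$ is a root, the only seen pair with target $t$ is $(a,t)$, with count $1$. If $a$ has a parent $g$, the seen pairs are $(a,t)$, with count $2$ and label $t$, and $(g,t)$, with count $1$ and label $a$.

**Construction.** If $a$ is a root, set $Q_t=q_t$ for $t\in C(a)$. If $a$ is not a root and $b=|C(a)|\ge1$, set

$$\lambda_a=\frac{b\theta}{\kappa+b\theta}\le\varepsilon,\qquad Q_t(k)=\begin{cases}\dfrac{2q_t(k)+\theta}{2+\lambda_a},&k\in C(a),\\[2mm]\theta,&\text{otherwise,}\end{cases}\qquad t\in C(a).$$

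Since $2+\lambda_a=(2\kappa+3b\theta)/(\kappa+b\theta)$, the vector $Q_t$ has mass $\kappa+b\theta$ on $C(a)$. Hence it is a probability vector.

Let $\delta_a$ equal $\log(1+\kappa/\theta)$ at $a$, equal $\log\lambda_a$ on $C(a)$, and vanish elsewhere. It has the following property.

> (∗) If a probability vector has mass $\theta$ at $a$ and mass $\kappa+b\theta$ on $C(a)$, its entrywise product with $\exp(\delta_a)$ is again a probability vector. The product has mass $\kappa+\theta$ at $a$ and mass $b\theta$ on $C(a)$, and is unchanged elsewhere.

Set $x_a=0$ at roots and $x_a=x_{\mathrm{parent}(a)}-\delta_a$ at other internal nodes. For non-roots $t$, set $y_t=\log Q_t-x_{\mathrm{parent}(t)}$. Set all remaining rows to zero. The prediction at $(a,t)$ is $Q_t$. By (∗), the prediction at $(g,t)$ is $Q'_t=Q_t\exp(\delta_a)$.

**Stationarity.** The gradient of a row is the sum of the count-weighted residuals at the seen pairs that use it. The residual is zero when the parent of the target is a root. Otherwise the residuals are $2(Q_t-q_t)$ at $(a,t)$ and $Q'_t-q_a$ at $(g,t)$.

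Both vanish outside $C(a)$. On $C(a)$ their sum is $(2+\lambda_a)Q_t-2q_t-\theta=0$. Thus the gradient of $y_t$ is zero.

For $k,t\in C(a)$ we have $Q_t(k)=Q_k(t)$. Therefore

$$\sum_{t\in C(a)}Q_t(k)=\kappa+b\theta=\sum_{t\in C(a)}q_t(k).$$

So the first residual sums to zero over $t\in C(a)$, and hence so does the second. The gradient of each $x_i$ is a sum of such groups, and it vanishes too.

**Predictions.** Take a path $a_0\to\dots\to a_d=t$ with $d\ge2$. Then

$$\exp z(a_0,t)=Q_t\exp(\delta_{a_{d-1}})\cdots\exp(\delta_{a_1}).$$

Apply the factors from left to right. Before the factor for $a_j$, every token that is not a proper descendant of $a_j$ has mass $\theta$, and $C(a_j)$ has mass $\kappa+|C(a_j)|\theta$. This holds initially, and (∗) passes it from $a_j$ to $a_{j-1}$. The final vector is therefore a probability vector with mass $\kappa+\theta$ at $a_1$ and mass $\theta$ at each sibling of $a_1$.

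All entries of $Q_t$ are at least $\theta$, so all are at most $\kappa+\theta$. Every token other than $a_1$ thus ends with mass $\theta$, or with mass at most $\lambda_{a_j}(\kappa+\theta)$ for some $j$. Both quantities are at most $\varepsilon(\kappa+\theta)$.

For $d=1$ the prediction is $Q_t$. Each wrong entry is at most $3\theta/2$, and its ratio to $Q_t(t)$ is at most $3\theta/(2\kappa+3\theta)\le\varepsilon$. ∎

## C Proof of Theorem 3

The Hessian of log-sum-exp is $\operatorname{diag}(P)-PP^\top$, whose operator norm is at most $1/2$. The map $W\mapsto x_i+y_t$ has norm $\sqrt2$. Hence $\ell_\varepsilon$ is convex and $\Lambda$-smooth for every $\varepsilon\in[0,1)$. For such a function and $\eta\le1/\Lambda$, gradient descent does not increase the loss, and it satisfies the standard inequality

$$\|W_{\tau+1}-V\|^2\le\|W_\tau-V\|^2-2\eta\big(\ell_\varepsilon(W_{\tau+1})-\ell_\varepsilon(V)\big)\quad\text{for all }V.\tag{2}$$

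Summing gives $\ell_\varepsilon(W_\tau)-\ell_\varepsilon(V)\le\|W_0-V\|^2/(2\eta\tau)$.

Let $W^*$ be the minimizer from Appendix B. We have $\lambda_a\ge\theta$, and each coordinate of $x_a$ receives at most two nonzero terms, of opposite signs. So the entries of $x_a$ are at most $\log(1/\theta)$ in absolute value, and those of $y_t$ are at most twice that. Thus $\|W^*\|^2\le5nM\log^2(1/\theta)$. For the stated $\tau$, the excess loss $\Delta$ satisfies

$$\Delta\le\theta^4\gamma^2/(64n^2).\tag{3}$$

Since the gradient vanishes at $W^*$,

$$\Delta=\sum_{(i,t)\in\Omega}N_{i,t}\,\mathrm{KL}\big(P^*(\cdot\mid i,t)\,\|\,P_\tau(\cdot\mid i,t)\big).$$

On seen pairs, $P^*\ge\theta^2$. Pinsker's inequality and (3) give $|P_\tau/P^*-1|\le\gamma/(8n)$ there, so $|\log(P_\tau/P^*)|\le\gamma/(4n)$. Identity (1) has fewer than $2n$ terms. On each valid pair, the two logit vectors therefore differ by a constant plus entries of size at most $\gamma/2$. This proves the theorem. ∎

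**Random label errors.** Repeat the data $m$ times. Independently replace each label by a uniform token with probability $\varepsilon$, leaving the inputs intact. Let $0<\xi\le1/2$. By Chernoff's bound, with probability at least $1-4nM\exp(-m\theta\xi^2/3)$, all counts are within a factor $1\pm\xi$ of their means.

On this event, the ordinary cross-entropy divided by $m$ is within a factor $1\pm\xi$ of $\ell_\varepsilon$ everywhere. Its minimizers have $\Delta\le4\xi\Lambda\log M$. An inverse-polynomial $\xi$ gives (3), so a polynomial $m$ suffices.

## D Proof of Theorem 4

Here $\Lambda=7b$ and $M=3b+2$. The iterates are invariant under permutations of the legs. Name the nodes of one leg $1,2,3$, and those of another leg $1',2',3'$. The *margin* of $W$ is the least difference between the correct logit and a wrong logit at a seen pair.

**A reference solution.** Define $U$ by the following rows of $14U$, listed on tokens $(1,2,3)$ and repeated on every leg. All other entries are zero.

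$$x_r=(3,-3,0),\qquad x_1=(-9,13,-4),\qquad x_2=(0,-2,9),$$

$$y_1=(14,0,0),\qquad y_2=(14,6,0),\qquad y_3=(0,2,5).$$

| Pair | Label | Logits of $14U$ on $(1,2,3)$ | Competitors and multipliers |
|---|---|---|---|
| $(r,1)$ | $1$ | $(17,-3,0)$ | $1'$: 14 |
| $(r,2)$ | $1$ | $(17,3,0)$ | $1'$: 20, and $2$: 3 |
| $(1,2)$ | $2$ | $(5,19,-4)$ | $1$: 9 |
| $(1,3)$ | $2$ | $(-9,15,1)$ | $3$: 4 |
| $(2,3)$ | $3$ | $(0,0,14)$ | $2$: 2, and $3'$: 7 |
| $(r,3)$ | unseen | $(3,-1,5)$ | |

Tokens outside the leg have logit at most $3$ when the current node is $r$, and logit $0$ otherwise. Hence $U$ has margin $1$, and $\|U\|^2=59b/14$.

Let $Z$ be leg-invariant, with margin at least $1$ and norm $O(\sqrt b)$. Add its seven margin inequalities with the multipliers in the table, which sum to $59$. The left side equals $14\langle Z,U\rangle/b$ plus a fixed combination of entries joining two different legs. Each such entry has $b(b-1)$ copies in $Z$, so it is $O(b^{-1/2})$. Consequently

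$$\langle Z,U\rangle\ge\|U\|^2-O(\sqrt b).\tag{4}$$

**Early training.** Put $\mathcal L_\tau=\ell_0(W_\tau)$ and $\rho_\tau=-\log\mathcal L_\tau$. The point $V=(\rho_\tau+\log(\Lambda M))U$ has loss at most $\mathcal L_\tau$. By (2), $\|W_\tau-V\|\le\|V\|$, and so

$$\|W_\tau\|\le2\big(\rho_\tau+\log(\Lambda M)\big)\|U\|.\tag{5}$$

Suppose $\rho_\tau<\sqrt b$. Then $\|W_\tau\|=O(b)$. The entries $y_3(2)$ and $y_3(3)$ of $W_\tau$ have $b$ copies each, so they are $O(\sqrt b)$. Every other entry of $y_3$ has a positive gradient at all times and is therefore nonpositive.

The row $y_3$ sums to zero, because its gradient does. Hence $y_3(1')\ge-O(b^{-1/2})$, while $y_3(1)\le0$. Since $x_r(1)=x_r(1')$, we obtain $P_\tau(1\mid r,3)\le(1+o(1))/b$.

**Late training.** Let $\tau_0$ be the first time at which the loss is at most $1/b$. Each step has length at most $2$, so (5) at time $\tau_0-1$ gives $\|W_{\tau_0}\|=O(\log b)\|U\|$.

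Fix $\tau\ge\tau_0$. Let $G_\tau$ be the gradient, and let $p_\omega$ be the probability of the label at the seen pair $\omega$. Because $U$ has margin $1$,

$$\|G_\tau\|\,\|U\|\ge\langle-G_\tau,U\rangle\ge\sum_\omega N_\omega(1-p_\omega)\ge(1-1/b)\mathcal L_\tau .$$

The trace of $\operatorname{diag}(P)-PP^\top$ at $\omega$ is at most $2(1-p_\omega)\le-2\log p_\omega$. Thus the Hessian of $\ell_0$ has norm at most $4\ell_0$ at every point. By convexity, the loss is at most $\mathcal L_\tau$ along the next step. It follows that

$$\mathcal L_{\tau+1}\le\mathcal L_\tau-\eta(1-2\eta\mathcal L_\tau)\|G_\tau\|^2 .$$

Combining the last two displays yields

$$\rho_{\tau+1}-\rho_\tau\ge\frac{\mathcal L_\tau-\mathcal L_{\tau+1}}{\mathcal L_\tau}\ge(1-1/b)^2\,\frac{\|W_{\tau+1}-W_\tau\|}{\|U\|}.$$

Now suppose $\rho_\tau\ge\sqrt b$. Summing from $\tau_0$ gives $\|W_\tau\|\le(1+o(1))\rho_\tau\|U\|$, uniformly in $\tau$ and $\eta$. Each training logit gap $g$ satisfies $\log(1+e^{-g})\le\mathcal L_\tau\le1$, so $g\ge\rho_\tau-1$.

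Therefore $Z=W_\tau/(\rho_\tau-1)$ has margin at least $1$ and norm at most $(1+o(1))\|U\|$. By (4), $\|Z-U\|^2=o(b)$. Every entry of $Z-U$ with $b$ copies is then $o(1)$.

By the last row of the table, the logit of token $3$ at $(r,3)$ exceeds that of token $1$ by $(1/7-o(1))(\rho_\tau-1)$. Hence $P_\tau(1\mid r,3)=o(1/b)$. Finally, (2) gives $\mathcal L_\tau\to\inf\ell_0=0$, so all sufficiently large $\tau$ fall in this case. ∎

## E Proof of Theorem 5

Put $\beta=\log(1/\varepsilon)$. Constants may depend on the data and on $M$. Call a token $k$ *wrong* at $\omega\in\Omega$ if $N_{\omega,k}=0$. Let $\mathrm{Par}(k)$ be the set of parents of $k$, and let $T_k=\{t:R^{\rm obs}_{(t,k)}=1\}$. Saturation gives

$$\Omega_k=\Omega\cap(\mathrm{Par}(k)\times T_k),\qquad (i,k)\in\Omega_k\ \text{ for all }i\in\mathrm{Par}(k).$$

For sets $X,Y$, let $f_{X,Y}(i,t)=\mathbb I[i\in X]+\mathbb I[t\in Y]-1$. For a completion of $k$, this additive function is $1$ on $\Omega_k$, is $-1$ on uncovered pairs, and is $0$ on other seen pairs. Let $V_k$ be the maximum of $\sum_\omega N_\omega f_{X,Y}(\omega)$ over completions. It is attained exactly at minimum cost. Put $\Phi=M\Lambda-\sum_{k\text{ active}}V_k$.

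**Step 1: a comparison point.** Write $\ell_\varepsilon=\kappa\ell_0+\theta S$, where

$$S=-\sum_\omega N_\omega\sum_k\log P(k\mid\omega).$$

Let $\tilde\ell$ be $\ell_0$ with each softmax restricted to the tokens that are not wrong. Then

$$\ell_0=\tilde\ell-\sum_\omega N_\omega\log\big(1-P(\text{wrong}\mid\omega)\big).$$

As in Fact 1, $\tilde\ell$ attains its minimum at some $\tilde W$. For each active $k$, add $\beta f_{X,Y}$ to the $k$-th logit of $\tilde W$, using a minimum-cost completion of $k$. The resulting model still minimizes $\tilde\ell$, has $P(\text{wrong}\mid\omega)=O(\varepsilon)$, and has $S=\beta\Phi+O(1)$.

From now on, consider a minimizer of $\ell_\varepsilon$. Comparing the two losses gives

$$\kappa\sum_\omega P(\text{wrong}\mid\omega)+\theta(S-\beta\Phi)\le O(\varepsilon).$$

Let $v\ge0$ be least such that every wrong token has probability at most $\varepsilon e^v$ at every seen pair. Dividing by $\theta$ and using $\kappa M\ge1$, we obtain

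$$e^v+S-\beta\Phi\le O(1).\tag{6}$$

**Step 2: repairing each column.** Swapping two inactive tokens preserves the loss. By Fact 1, they have equal probabilities on linked pairs. Define

$$u_k(i,t)=\log\frac{P(k\mid i,t)}{P(\bot\mid i,t)},\qquad m_\omega=-\log P(\bot\mid\omega),\qquad\mu=\max_{\omega\in\Omega}(m_\omega-\beta)^+ .$$

Each $u_k$ is additive, and $\beta-v\le m_\omega\le\beta+\mu$. Also,

$$S=M\sum_\omega N_\omega m_\omega-\sum_{k\text{ active}}\sum_\omega N_\omega u_k(\omega).\tag{7}$$

On $\Omega_k$ we have $-\log P(k\mid\omega)\le\ell_\varepsilon(0)/\kappa\le2\Lambda\log M$. Put $\zeta=\mu+v+2\Lambda\log M$. Then $|u_k-\beta|\le\zeta$ on $\Omega_k$, and $u_k\le\zeta$ on $\Omega\setminus\Omega_k$.

Fix an active $k$, and write $u_k(i,t)=\phi_i+\psi_t$ with $\psi_k=0$. The pairs $(i,k)$ give $|\phi_i-\beta|\le\zeta$ on $\mathrm{Par}(k)$. Hence $|\psi_t|\le2\zeta$ on $T_k$. Define

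$$\phi'_i=\begin{cases}\beta,&i\in\mathrm{Par}(k),\\ \phi_i-3\zeta,&\text{otherwise,}\end{cases}\qquad\psi'_t=\begin{cases}0,&t\in T_k,\\ \psi_t-3\zeta,&\text{otherwise.}\end{cases}$$

The function $u'_k=\phi'+\psi'$ is within $6\zeta$ of $u_k$ everywhere, and it equals $\beta$ on $\Omega_k$. At any other seen pair, one term drops by $3\zeta$ and the other rises by at most $2\zeta$. So $u'_k\le0$ there.

**Step 3: level sets.** For real $s$, let $X_s=\{i:\phi'_i>s\}$ and $Y_s=\{t:-\psi'_t\le s\}$. Then

$$u'_k=\int_{\mathbb R}f_{X_s,Y_s}\,ds.\tag{8}$$

A seen pair in $X_s\times Y_s$ has $u'_k>0$, so it belongs to $\Omega_k$. Thus $(X_s,Y_s)$ is a completion for $s\in[0,\beta)$. For all other $s$, the set $X_s\times Y_s$ contains no seen pair. With $c_k$ the minimum cost, it follows that

$$\sigma_k:=\beta V_k-\sum_\omega N_\omega u'_k(\omega)=\int_0^\beta\big(\operatorname{cost}(X_s,Y_s)-c_k\big)\,ds+\int_{\mathbb R\setminus[0,\beta)}\operatorname{cost}(X_s,Y_s)\,ds\ \ge0.\tag{9}$$

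**Step 4: conclusion.** Since every $N_\omega\ge1$, we have $\sum_\omega N_\omega m_\omega\ge\Lambda\beta+\mu-\Lambda v$. Substituting this and (9) into (7) gives

$$S-\beta\Phi\ge M\mu-M\Lambda v+\sum_k\sigma_k-6n\Lambda\zeta .$$

Together with (6), this yields

$$e^v+(M-6n\Lambda)\mu+\sum_k\sigma_k\le O(1+v).$$

Every term on the left is nonnegative. Hence $v=O(1)$, and then $\mu$, $\zeta$ and all $\sigma_k$ are $O(1)$.

The integrands in (9) are nonnegative integers, so they vanish outside a set of measure at most $\sigma_k$. When $s\notin[0,\beta)$ and the cost is zero, $f_{X_s,Y_s}$ vanishes on $\Omega$, and hence on all linked pairs. For each exceptional $s\in[0,\beta)$, replace $(X_s,Y_s)$ by a fixed minimum-cost completion.

Let the $k$-th columns of $\hat A,\hat R$ be the averages of the resulting indicators over $[0,\beta)$. By (8), on every linked pair,

$$\big|u_k(i,t)-\beta(\hat A_{(i,k)}+\hat R_{(t,k)}-1)\big|\le6\zeta+2\sigma_k=O(1).\qquad∎$$

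## F Proof of Theorem 6

In (a) and (b), every valid pair is linked and has a unique path. By Theorem 5, it suffices to prove the following for every active $k$ and every minimum-cost completion $(X,Y)$ of $k$.

> (†) A valid pair lies in $X\times Y$ if and only if its correct next node is $k$.

**Part (a).** Let $B$ be the set of nodes whose undirected path from $k$ begins with $k\leftarrow p\to s$, for some parent $p$ and some $s\ne k$. The only edges between $B$ and its complement are these edges $p\to s$, and they enter $B$. Put

$$X^*=\mathrm{Par}(k)\cup B,\qquad Y^*=\mathcal V\setminus B.$$

A path starting in $B$ stays in $B$. A path starting at a parent of $k$ ends outside $B$ exactly when its first step is $k$. Thus $(X^*,Y^*)$ satisfies (†), and in particular it is a completion.

Suppose it leaves the seen pair $(i,t)$ uncovered. The path from $i$ to $t$ enters $B$ through an edge $p\to s$ with $p\ne i$. The paths from $i$ to $k$ and from $p$ to $t$ then have at most $L$ edges. So $(i,k)$ and $(p,t)$ are seen, and neither lies in $\Omega_k$.

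Every completion has $k\in Y$ and $p\in X$. It therefore has $i\notin X$ and $t\notin Y$, and it also leaves $(i,t)$ uncovered. A minimum-cost completion must then have exactly the same uncovered pairs as $(X^*,Y^*)$. Hence $f_{X,Y}=f_{X^*,Y^*}$ on seen pairs, and so on linked pairs. This proves (†).

**Part (b).** Define the level of a seen pair $(i,t)$ to be $h(i)$. A seen pair of level at least $j$ has count at least $(2n^2)^j$. There are fewer than $n^2$ distinct training paths, each contributing at most two positions. So all pairs of level below $j$ together have count less than $(2n^2)^j$. Consequently, no completion can cover a pair that $(X,Y)$ leaves uncovered while newly uncovering only pairs of lower level.

*Paths starting at a parent of $k$.* Let $p\in\mathrm{Par}(k)$, and let $c$ be a child of $p$. We show that $c$ and its descendants all lie in $Y$ if $c=k$, and all lie outside $Y$ otherwise. When $c=k$, we may choose $p$ with the largest value of $h$.

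Let $D$ be the component of $c$ in $\mathcal G_{>p}$. It is closed under taking children. It contains no parent of $k$, by the choice of $p$ when $c=k$ and by fork-separation otherwise. Modify the completion as follows.

- If $c\ne k$, add $D$ to $X$ and remove $D$ from $Y$. The result is a completion, because $D$ contains neither $k$ nor any descendant of $k$.
- If $c=k$, add $D$ to $Y$. Remove from $X$ all of $D$, and every $i\notin\mathrm{Par}(k)$ with $h(i)\le h(p)$. Any seen pair $(i,t)$ newly in $X\times Y$ would have $i\in\mathrm{Par}(k)$ and $t\in D$. By fork-separation at $i$, its next node is $k$. So the result is again a completion.

In both cases, all seen pairs with current node in $D$ end up covered. Any newly uncovered pair has level at most $h(p)$. Hence $(X,Y)$ already covered all seen pairs with current node in $D$, and $f_{X,Y}$ vanishes on them.

By (1), $f_{X,Y}(c,t)=0$ for every proper descendant $t$ of $c$. These descendants are therefore all in $Y$ or all outside $Y$. The node $c$ and its children are seen with $p\in X$, so they lie in $Y$ exactly when $c=k$. This proves the claim, and hence (†) for paths starting at a parent of $k$.

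*Paths starting elsewhere.* Suppose some $i\in X\setminus\mathrm{Par}(k)$ has a proper descendant in $Y$. The children of $i$ lie outside $Y$. So there is an edge $c\to t$, with $c$ a proper descendant of $i$, such that $c\notin Y$ and $t\in Y$. By the previous claim, $c$ is not a proper descendant of any parent of $k$.

Every parent $q$ of $c$ is seen with $t$. Hence $q\notin X$, and $(q,c)$ is uncovered. Add $c$ to $Y$, and remove the grandparents of $c$ from $X$. This gives a completion that covers every such $(q,c)$. It newly uncovers only pairs whose level is below that of the highest parent of $c$. This contradiction finishes the proof of (†).

**Part (c).** Take the edges

$$p\to k\to w,\qquad p\to s_1\to\dots\to s_L,\qquad s_L\to w,\qquad s_L\to t.$$

The pair $(p,t)$ is valid, and $k$ cannot reach $t$. Every completion of $k$ has $p\in X$ and $w\in Y$. Each pair $(s_j,w)$ is seen and lies outside $\Omega_k$, so no $s_j$ belongs to $X$.

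The only current nodes seen with $t$ are the $s_j$. If $t\notin Y$, adding it therefore gives a completion of strictly smaller cost. So every minimum-cost completion of $k$ contains $(p,t)$.

By Theorem 5, $u_k(p,t)=\beta+O(1)$, while every token has log-ratio at most $\beta+O(1)$. Hence $P(k\mid p,t)$ stays bounded away from zero. ∎
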